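# Tight Learning Bound for Dictionary Transfer in Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-taught learning, a dictionary is estimated from unlabeled data and its Lasso codes serve as features for a target task. Kumagai (2016) proved a learning bound for this algorithm when the dictionary error is $\varepsilon=O(\lambda^3)$, where $\lambda$ is the Lasso penalty. We show that the correct exponent is $1/3$. For every sufficiently incoherent dictionary, the worst-case excess risk with $n$ target samples and $k$-sparse signals has order $n^{-1/2}+\varepsilon\sqrt k+k\varepsilon^3/\lambda$, until it reaches a constant at $\varepsilon\asymp(\lambda/k)^{1/3}$. We also find the optimal form of the underlying stability theorem. Its margin assumption can be removed exactly below the classical coherence threshold, and we determine the best global constant. With a margin, the optimal permissible radius is linear in the margin. Finally, a learning bound based on local stability cannot go beyond errors of order $\lambda$.

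## 1 Introduction

Parameter transfer learning estimates a feature mapping from source data and reuses it on a target task. A basic example is self-taught learning (Raina et al., 2007), where the parameter is a dictionary and the features are sparse codes. The dictionary is never estimated exactly, so one needs to know how much error the target task tolerates.

Kumagai (2016) gave a sufficient condition. Suppose that an input in the unit ball has a $k$-sparse code with margin $M$. He showed that moving each atom by $\varepsilon=O(M^2\lambda)$ moves the code by $O(\varepsilon\sqrt k/\lambda)$. Under a sparse model the margin has order $\lambda$, and his learning bound becomes
$$
O\Big(n^{-1/2}+\varepsilon\sqrt k/\lambda+n^{1/4}(\varepsilon\sqrt k/\lambda)^{1/2}\Big),\qquad\text{provided that }\varepsilon=O(\lambda^3). \tag{1}
$$

This leaves three questions. First, at what dictionary error does the algorithm actually fail? Second, is a margin needed for stability, and what are the best radius and constant? Third, could a better local stability theorem reach the point of failure?

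We answer all three. For fixed $k$ and a small constant noise level, the following scales appear.

| Dictionary error | For $\lambda=d^{-1/4}$ | Meaning |
|---|---|---|
| $\lambda^3$ | $d^{-3/4}$ | the requirement in (1) |
| $\lambda$ | $d^{-1/4}$ | the limit of local stability |
| $\lambda^{1/2}$ | $d^{-1/8}$ | the risk stops being linear in $\varepsilon$ |
| $\lambda^{1/3}$ | $d^{-1/12}$ | transfer fails |

Section 2 gives the tight learning bound. Section 3 presents the stability theorems and the matching examples, which are proved in the appendices. Section 4 discusses the scope of the results.

### 1.1 Related Work

The margin and the radius $M^2\lambda$ come from Mehta and Gray (2013). They point out that improving parts of their learning bound by their method depends on improving this stability theorem. They also obtain a radius of order $M\lambda/k$ when the nonzero coefficients exceed $M$. Kumagai (2016) adapted their theorem to column-wise errors, and Kumagai and Kanamori (2019) is the journal version of that work. Sulam et al. (2020) extended the theorem to adversarial inputs, again with a radius quadratic in the margin. Mehta and Gray and Sulam et al. assume restricted eigenvalue or isometry conditions. We use Kumagai's stronger incoherence assumption. We know of no earlier matching lower bounds for these stability results or for (1).

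Berk et al. (2023) prove local Lipschitz continuity of the Lasso in the input and the penalty. Gribonval et al. (2015) study the preservation of its sign pattern near a true dictionary. Rosenbaum and Tsybakov (2010) observe that the support of the Lasso is unstable under errors in the design, and they propose other estimators. Our bounds concern the unmodified Lasso and allow its support to change arbitrarily.

Several tools below are standard. These are the coherence estimates and the threshold of Donoho and Elad (2003) and Fuchs (2004), and the restricted-solution argument of Tropp (2006). Error terms of the form (residual)$^2/\lambda$ are familiar in $\ell_1$ regularization (Grasmair et al., 2011). Designs in which many columns imitate a few are a known source of bad examples for the Lasso (Candès and Plan, 2009). We find such a design near every sufficiently incoherent dictionary, at the optimal distance.

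## 2 Tight Learning Bound for Dictionary Transfer

### 2.1 Problem Setting

Write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants. A *dictionary* is a matrix $D=[d_1,\dots,d_m]\in\mathbb R^{d\times m}$ with unit columns. Dictionaries are compared in $\|\cdot\|_{1,2}$, the largest column norm. Set
$$\nu=\mu/\sqrt d,\qquad \kappa=\nu k .$$
A dictionary is *$\mu$-incoherent* if $|\langle d_i,d_j\rangle|\le\nu$ for $i\ne j$. The sparse code of $x$ is
$$
\varphi_D(x)\in\operatorname*{argmin}_{z\in\mathbb R^m}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
$$
Our bounds hold for every measurable choice of minimizer.

**Assumption 1 (Model).** A target input is $x=D^*a+\xi$, where $D^*$ is $\mu$-incoherent and $a$ is $k$-sparse with $\|a\|\le1$. The coordinates of $\xi$ are independent, and $\mathbb E e^{s\xi_i}\le e^{s^2\sigma^2/(2d)}$ for all $s$, where $\sigma\le1$.

This is Kumagai's model with its scale fixed. Our upper bounds do not need his lower bound on the nonzero entries of $a$. In the examples for Theorem 1, all these entries equal $1/\sqrt k$.

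**Assumption 2 (Parameters).** We have $2\le k\le d\le m$ and, for a sufficiently small absolute constant $c_0$,
$$
\max\{\mu\sqrt k,\ 32\sqrt{\log(mn)}\}\big/\sqrt d\ \le\ \lambda\ \le\ c_0/\sqrt k .
$$

For Kumagai's choice $\lambda=d^{-1/4}$ and bounded $\mu$, this allows $k$ and $\log(mn)$ up to order $\sqrt d$. The assumption implies
$$
\nu\sqrt k\le\lambda,\qquad \kappa\le c_0\le 1/7,\qquad m-k\ge d/2\ge\lambda^{-2}. \tag{2}
$$

The loss $\ell(y,\cdot)\ge0$ is convex and $1$-Lipschitz, with $\mathbb E\,\ell(y,0)<\infty$. Let $\mathcal R(D,w)=\mathbb E\,\ell(y,\langle w,\varphi_D(x)\rangle)$, and let $\widehat{\mathcal R}_n$ be its empirical version on $n$ i.i.d. target samples. The estimate $\widehat D$ depends only on source data, so we treat it as fixed. The transfer algorithm outputs
$$
\widehat w=\operatorname*{argmin}_{\|w\|\le1}\ \widehat{\mathcal R}_n(\widehat D,w)+\frac{\|w\|^2}{2\sqrt n}.
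$$

**Definition 1 (Worst-Case Excess Risk).**
$$
\mathcal E_n(D^*,\varepsilon)=\sup\Big\{\mathbb E\,\mathcal R(\widehat D,\widehat w)-\min_{\|w\|\le1}\mathcal R(D^*,w)\Big\}.
$$
The supremum is over dictionaries with $\|\widehat D-D^*\|_{1,2}\le\varepsilon$, target distributions satisfying Assumption 1, and losses as above.

### 2.2 Learning Bound and Its Threshold

**Theorem 1 (Tight Learning Bound).** *Under Assumption 2, every $\mu$-incoherent $D^*$ and every $0\le\varepsilon\le32(\lambda/k)^{1/3}$ satisfy*
$$
c\Big(\frac1{\sqrt n}+\varepsilon\sqrt k+\frac{k\varepsilon^3}{\lambda}\Big)\le\mathcal E_n(D^*,\varepsilon)\le C\Big(\frac1{\sqrt n}+\varepsilon\sqrt k+\frac{k\varepsilon^3}{\lambda}\Big).
$$
*For $\varepsilon\ge32(\lambda/k)^{1/3}$, we have $\mathcal E_n(D^*,\varepsilon)\ge1/3$. The lower bounds hold with $\xi=0$ and the absolute loss, for every rule that selects $\widehat w$ in the unit ball.*

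Thus the rate $n^{-1/2}$ is attained if and only if
$$\varepsilon=O\big(\min\{(kn)^{-1/2},\ (\lambda/k)^{1/3}n^{-1/6}\}\big).$$
For the same rate, (1) requires $\varepsilon=O(\min\{\lambda^3,\ \lambda k^{-1/2}n^{-3/2}\})$.

A one-sparse example shows where the cube root comes from. Let $d_1,\dots,d_{K+1},e$ be orthonormal, with $K\ge\varepsilon^{-2}$, and let $x=d_1$. Center and normalize $d_2,\dots,d_{K+1}$ to obtain unit vectors $v_j$ with sum zero. Set
$$
\widehat d_1=\sqrt{1-\varepsilon^2}\,x+\varepsilon e,\qquad \widehat d_j=\sqrt{1-\varepsilon^2}\,v_j+\varepsilon x\quad(j\ge2).
$$
Each atom moves by $O(\varepsilon)$. The unused atoms now have mean $\varepsilon x$, so they represent $x$ exactly at cost $\lambda/\varepsilon$. A coefficient $z_1$ on the correct atom costs at least $\varepsilon^2z_1^2/2$. Hence $|z_1|\le\sqrt{2\lambda/\varepsilon^3}$, and the correct feature vanishes when $\varepsilon^3\gg\lambda$.

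**Remark 1.** A larger ball of any fixed radius does not change the order of the threshold. Suppose that the learner may use $\|w\|\le R$, where $R\ge1$. If $CR\,\lambda^{1/2}k^{-1/4}\le\varepsilon\le32(\lambda/k)^{1/3}$, the worst-case excess risk is still at least $ck\varepsilon^3/(\lambda R)$. See Appendix D.

### 2.3 Proof of Learning Bound

We use Theorems 5 and 6 from Section 3.2. Put $B=\varepsilon\sqrt k+k\varepsilon^3/\lambda$. For $\varepsilon\le32(\lambda/k)^{1/3}$, we have $B\le C$ and $\varepsilon\sqrt k\le32c_0^{1/3}\le1/16$.

*Upper bound.* By (2),
$$\sqrt\nu\,k\varepsilon^2/\lambda\le(\varepsilon\sqrt k\cdot k\varepsilon^3/\lambda)^{1/2}\le B.$$
Theorem 5 therefore gives $\|\varphi_{\widehat D}(x)-\varphi_{D^*}(x)\|\le CB$ and $\|\varphi_{D^*}(x)\|\le2$, except with probability $4m(mn)^{-8}\le\lambda^4/n^2$. Every code has norm at most $\|x\|^2/(2\lambda)$, and $\mathbb E\|x\|^8\le C$. Applying the Cauchy–Schwarz inequality on the exceptional event yields
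$$
\mathbb E\|\varphi_{\widehat D}(x)-\varphi_{D^*}(x)\|^2\le C(B^2+1/n),\qquad \mathbb E\|\varphi_{\widehat D}(x)\|^2\le C .
$$
Let $w^*$ minimize $\mathcal R(D^*,\cdot)$ on the unit ball. The first estimate gives $\mathcal R(\widehat D,w^*)-\mathcal R(D^*,w^*)\le C(B+n^{-1/2})$. Since $\widehat D$ is fixed, symmetrization and contraction (see Bartlett and Mendelson, 2002) give
$$
\mathbb E\sup_{\|w\|\le1}(\mathcal R-\widehat{\mathcal R}_n)(\widehat D,w)\le C\big(\mathbb E\|\varphi_{\widehat D}(x)\|^2/n\big)^{1/2}.
$$
Also $\widehat{\mathcal R}_n(\widehat D,\widehat w)\le\widehat{\mathcal R}_n(\widehat D,w^*)+1/(2\sqrt n)$. Hence $\mathbb E\,\mathcal R(\widehat D,\widehat w)-\mathcal R(\widehat D,w^*)\le C/\sqrt n$, which proves the upper bound.

*Lower bound.* Take $x^\circ$ and $\widehat D$ from Theorem 6, and put $A=\|\varphi_{D^*}(x^\circ)\|\in[1/2,1]$. Let $(x,y)=(x^\circ,A)$ and use the absolute loss. The baseline risk is zero. Every $w$ in the unit ball satisfies
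$$\mathcal R(\widehat D,w)\ge A-\|\varphi_{\widehat D}(x^\circ)\|\ge cB.$$
At $\varepsilon=32(\lambda/k)^{1/3}$ this difference is at least $1/3$, and the same example serves for all larger $\varepsilon$.

For the term $n^{-1/2}$, take $\widehat D=D^*$, $x=x^\circ$, and $y\in\{-1,1\}$ with mean $\pm b$, where $b=1/(4\sqrt n)$. A prediction $p\in[-A,A]$ has excess risk $b(A\mp p)$. The two sample distributions have Kullback–Leibler divergence at most $3nb^2$, so their total variation distance is below $1/2$. Under one of them, $\mp p\ge0$ with probability at least $1/4$. The expected excess risk is then at least $b/8$. Taking the larger of the two lower bounds completes the proof. ∎

## 3 Stability and Collapse in Sparse Coding

### 3.1 Optimal Stability of Sparse Representation

This subsection uses no generative model.

**Definition 2 ($k$-margin; Mehta and Gray, 2013).**
$$\mathcal M_k(D,x)=\max_{|S|=k}\ \min_{j\notin S}\big\{\lambda-|\langle d_j,x-D\varphi_D(x)\rangle|\big\}.$$

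The earlier proofs use the margin to keep the perturbed code sparse. The next theorem does without this step.

**Theorem 2 (Stability without Margin).** *Let $D$ be $\mu$-incoherent, let $\|x\|\le1$, and let $\varphi_D(x)$ be $k$-sparse. Suppose that $\gamma:=1-(2k-1)\nu>0$, and set*
$$
L=\frac1{\gamma\lambda}+\frac{\sqrt\nu}{(\gamma\lambda)^2}.
$$
*Then every dictionary $\tilde D$ satisfies $\|\varphi_D(x)-\varphi_{\tilde D}(x)\|\le33L\,\|D-\tilde D\|_{1,2}$.*

For $\lambda=d^{-1/4}$, bounded $\mu$ and $\gamma\ge1/2$, we have $L=O(1/\lambda)$. This global constant is no larger in order than the earlier local constant $\sqrt k/\lambda$.

The condition $\gamma>0$ cannot be relaxed, as a classical example shows. The $2k$ unit vertices of a regular simplex have coherence $1/(2k-1)$. Let $x$ be the unit vector along the sum of the first $k$ vertices, which is also minus the sum of the others. For $\lambda<(2k-1)^{-1/2}$, there are two nonzero $k$-sparse minimizers with disjoint supports.

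A margin improves the constant in a neighborhood of $D$.

**Theorem 3 (Linear Permissible Radius).** *Let $D$ be $\mu$-incoherent with $\kappa<1$. Let $\|x\|\le1$ and $M=\mathcal M_k(D,x)>0$. If $\|D-\tilde D\|_{1,2}\le(1-\kappa)M/3$, then*
$$
\|\varphi_D(x)-\varphi_{\tilde D}(x)\|\le\frac{12\sqrt k}{1-\kappa}\,\|D-\tilde D\|_{1,2}.
$$

For $\kappa$ bounded away from one, this enlarges the radius from $M^2\lambda$ to $M$ and removes $1/\lambda$ from the constant. For $k\ge2$, the factor $\sqrt k$ is necessary already for orthonormal $D$, by Lemma 3 in Appendix D. The next theorem shows that the radius, and the constant in Theorem 2, are also optimal in order.

**Theorem 4 (Optimality).** *Let $\mu\ge1$, $\nu\le1/10$, $\gamma>0$, $\lambda\sqrt k\le1/100$ and $0\le24M\le\varepsilon\le1/L$. For some $m$, there are a $\mu$-incoherent $D$, an input with $\|x\|\le1$, and a dictionary $\tilde D$ such that $\varphi_D(x)$ is $k$-sparse and*
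$$
\mathcal M_k(D,x)=M,\qquad\|D-\tilde D\|_{1,2}\le\varepsilon,\qquad\|\varphi_D(x)-\varphi_{\tilde D}(x)\|\ge cL\varepsilon .
$$

Thus the worst-case sensitivity jumps from $O(\sqrt k)$ to order $L$ when the perturbation passes the scale of the margin.

### 3.2 Sparse Modeling and Stability beyond the Radius

In Section 3.1, the perturbation may depend on the input. A transferred dictionary is independent of the target noise, and this gives stability over a much larger range.

**Theorem 5 (Stability under the Sparse Model).** *Let Assumption 1 hold with $\kappa\le1/7$ and $\lambda\sqrt k\le1/2$. Fix $\widehat D$ with $\|\widehat D-D^*\|_{1,2}\le\varepsilon\le1/(16\sqrt k)$. With probability at least $1-4m\exp(-d\lambda^2/(128\sigma^2))$, and surely if $\xi=0$,*
$$
\mathcal M_k(D^*,x)\ge\lambda/2,\qquad\|\varphi_{D^*}(x)-a\|\le2\lambda\sqrt k,
$$
$$
\|\varphi_{\widehat D}(x)-\varphi_{D^*}(x)\|\le8\varepsilon\sqrt k+32(\varepsilon+\sqrt\nu)\frac{k\varepsilon^2}\lambda .
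$$

Under Assumption 2, this is attained near every $\mu$-incoherent dictionary. Moreover, the error can take the form of shrinkage, which a predictor in the unit ball cannot undo. Let $a^\circ$ have its first $k$ entries equal to $1/\sqrt k$ and the others zero, and set $x^\circ=D^*a^\circ$.

**Theorem 6 (Collapse of the Code).** *Let Assumption 2 hold and let $D^*$ be $\mu$-incoherent. Then $\|\varphi_{D^*}(x^\circ)\|\in[1/2,1]$. For each $0\le\varepsilon\le32(\lambda/k)^{1/3}$, there is a dictionary with $\|\widehat D-D^*\|_{1,2}\le\varepsilon$ and*
$$
\|\varphi_{D^*}(x^\circ)\|-\|\varphi_{\widehat D}(x^\circ)\|\ge c\big(\varepsilon\sqrt k+k\varepsilon^3/\lambda\big).
$$
*At $\varepsilon=32(\lambda/k)^{1/3}$, the difference is at least $1/3$.*

### 3.3 Limit of Transfer Learnability

In Kumagai's framework, local stability asks for a radius $\epsilon(x)$ and a constant $L_\psi$ such that *every* $\tilde D$ within that radius moves the code of $x$ by at most $L_\psi\|\tilde D-D^*\|_{1,2}$. Parameter transfer learnability asks that $\widehat D$ lie within the radius at the target samples. Theorems 3 and 5 provide a radius of order $\lambda$ for bounded inputs, after rescaling $x$ and $\lambda$. The framework cannot do better.

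**Theorem 7 (Limit of Local Stability).** *Let Assumption 2 hold and let $D^*$ be $\mu$-incoherent. Suppose that $\sigma\le1/200$ and $\lambda\sqrt k\le10^{-5}\sigma^2$. Let $x=x^\circ+\xi$, with $\xi$ uniform on $\{\pm\sigma/\sqrt d\}^d$. With probability at least $1-(mn)^{-2}$, there is a dictionary $\tilde D$, depending on $x$, with*
$$
\|\tilde D-D^*\|_{1,2}\le2000\lambda/\sigma^2,\qquad\|\varphi_{\tilde D}(x)-\varphi_{D^*}(x)\|\ge1/3 .
$$

At such an input, either $\epsilon(x)<2000\lambda/\sigma^2$ or $L_\psi\ge\sigma^2/(6000\lambda)$. Consider an estimate with error $\varepsilon\ge2000\lambda/\sigma^2$. In the first case it lies outside the permissible radius. In the second, the term $L_\psi\varepsilon$ in Kumagai's bound is at least $1/3$. By Theorem 1, the true excess risk stays small until $\varepsilon\asymp(\lambda/k)^{1/3}$.

## 4 Conclusion

We determined the worst-case risk of transferring a Lasso encoder, and the optimal radius and constants for its stability. The tolerated dictionary error has order $(\lambda/k)^{1/3}$. Numerical constants were not optimized.

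The threshold concerns the transfer algorithm with its given penalty and an arbitrary estimate of the given accuracy. It does not say that a particular dictionary learner produces a bad estimate. Nor is it an information-theoretic barrier. If $\varepsilon\le1/(16\sqrt k)$ is known, one can encode with penalty $\max\{\lambda,\varepsilon^2\sqrt k\}$. Under Assumption 2, Theorem 5 applied to both penalties then bounds the distance to the baseline code by $O(\varepsilon\sqrt k)$. When $\lambda<\mu\sqrt{k/d}$, Theorem 5 still applies, but we have not proved a matching lower bound on the risk.

## A Appendix: Lemmas on the Lasso

A vector $z$ with residual $r=x-Dz$ is a minimizer if and only if $D^\top r\in\lambda\,\partial\|z\|_1$. All minimizers have the same residual. Hence the minimizer is unique if the atoms with $|\langle d_j,r\rangle|=\lambda$ are linearly independent. Comparison with $z=0$ and the identity $\langle r,Dz\rangle=\lambda\|z\|_1$ give
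$$
\|r\|\le\|x\|,\qquad\|Dz\|\le\|x\|,\qquad\|z\|_1\le\|x\|^2/(2\lambda). \tag{3}
$$

**Lemma 1.** *Let $D$ be $\mu$-incoherent, $\kappa<1$, $|S|=k$ and $G=D_S^\top D_S$. The eigenvalues of $G$ lie within $(k-1)\nu$ of $1$, and $\|G^{-1}-I\|_{\infty\to\infty}\le\kappa/(1-\kappa)$. For every $h\in\mathbb R^m$, with $t=\|h_{S^c}\|_1$,*
$$\|h\|\le\|Dh\|+\sqrt\nu\,\|h\|_1, \tag{4}$$
$$\|h_S\|\le\frac{\|Dh\|}{\sqrt{1-\kappa}}+\frac{\nu\sqrt k\,t}{1-\kappa}, \tag{5}$$
$$\|h\|_1\le\sqrt{\frac k{1-\kappa}}\,\|Dh\|+\frac t{1-\kappa}. \tag{6}$$

*Proof.* The claims about $G$ follow from Gershgorin's theorem and the Neumann series. Expanding the square gives $\|Dh\|^2\ge\|h\|^2-\nu\|h\|_1^2$, and hence (4). For (5), write
$$h_S=G^{-1}D_S^\top Dh-G^{-1}D_S^\top D_{S^c}h_{S^c}.$$
The matrix $G^{-1}D_S^\top$ has operator norm at most $(1-\kappa)^{-1/2}$, and each entry of $D_S^\top D_{S^c}h_{S^c}$ is at most $\nu t$ in absolute value. Finally, (6) follows from (5) and $\|h\|_1\le\sqrt k\|h_S\|+t$. ∎

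In the next lemma and in Appendix B, $z=\varphi_D(x)$ and $\tilde z=\varphi_{\tilde D}(x)$ have residuals $r$ and $\tilde r$. We write
$$
E=\tilde D-D,\qquad h=\tilde z-z,\qquad u=\tilde Dh,\qquad t=\|h_{S^c}\|_1,
$$
and $\varepsilon$ denotes an upper bound on $\|E\|_{1,2}$.

**Lemma 2.** *Suppose that $z$ is supported on $S$ and that $|\langle d_j,r\rangle|\le\lambda-M$ for $j\notin S$, where $M\ge0$. Then*
$$
\|u\|^2+Mt\le\|E^\top r\|_\infty\|h\|_1+\|Ez\|\,\|u\| .
$$

*Proof.* By monotonicity of the subdifferential, $(\langle\tilde d_j,\tilde r\rangle-\langle d_j,r\rangle)h_j\ge0$ for every $j$. For $j\notin S$ this product is at least $M|h_j|$, because $h_j=\tilde z_j$. Sum over $j$, and substitute $\tilde r=r-Ez-u$ and $Dh=u-Eh$:
$$
Mt\le\langle\tilde r,u\rangle-\langle r,Dh\rangle=-\|u\|^2-\langle Ez,u\rangle+\langle r,Eh\rangle.\qquad∎
$$

## B Appendix: Proof of Sparse Coding Stability

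**Proof of Theorem 2.** Let $S=\operatorname{supp}z$ and $A=\varepsilon/(\gamma\lambda)$. Optimality of $\tilde z$ gives $\lambda(t-\|h_S\|_1)\le\langle\tilde r,u\rangle\le\|u\|$. Hence
$$\|h\|_1\le2\|h_S\|_1+\|u\|/\lambda.$$
Incoherence gives $(1+\nu)|h_j|\le|\langle d_j,Dh\rangle|+\nu\|h\|_1$. Summing over $S$ and combining the two inequalities, we obtain
$$
\gamma\|h\|_1\le2\|D_S^\top Dh\|_1+2\|u\|/\lambda .
$$
The operator norm of $D_S$ is at most $\sqrt{3/2}$. Thus $\lambda\sqrt{|S|}=\|D_S^\top r\|\le\sqrt{3/2}$, and so $\|D_S^\top Dh\|_1\le3\|Dh\|/(2\lambda)$. By (3), $\|Eh\|\le A$ and $\|Ez\|\le A/2$. Therefore
$$
\gamma\lambda\|h\|_1\le3\|Dh\|+2\|u\|\le5\|u\|+3A .
$$
Lemma 2 with $M=0$ now gives $\|u\|^2\le A(5\|u\|+3A)+A\|u\|/2$, so $\|u\|\le6A$. It follows that $\|Dh\|\le7A$ and $\|h\|_1\le33A/(\gamma\lambda)$. Apply (4). ∎

**Proof of Theorem 3.** Let $S$ attain the margin, so that $z$ is supported on $S$. Put $\varepsilon=\|E\|_{1,2}$, $A=\varepsilon\sqrt{k/(1-\kappa)}$ and $X=\|Dh\|$. By (3) and Lemma 1, $\|Ez\|\le\varepsilon\sqrt k\|z\|\le A$. Since $\varepsilon\le\lambda/3$ and $\|h\|_1\le1/\lambda$,
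$$
\|u\|^2\ge\tfrac12X^2-\|Eh\|^2\ge\tfrac12X^2-\tfrac13\varepsilon\|h\|_1 .
$$
Lemma 2 and $A\|u\|\le(A^2+\|u\|^2)/2$ then give
$$\tfrac14X^2+Mt\le\tfrac12A^2+\tfrac76\varepsilon\|h\|_1.$$
By (6), $\varepsilon\|h\|_1\le AX+Mt/3$. Hence
$$
\tfrac14X^2+\tfrac12Mt\le\tfrac12A^2+\tfrac76AX .
$$
This implies $X\le5.1A$ and $t\le4A^2/M\le4\varepsilon k/3$. Now (6) gives $\|h\|_1\le6.5\,\varepsilon k/(1-\kappa)$, and (4) gives $\|h\|\le12\varepsilon\sqrt k/(1-\kappa)$. ∎

**Proof of Theorem 5.** Take $D=D^*$, $\tilde D=\widehat D$ and $\Delta=\varepsilon\sqrt k\le1/16$. By the sub-Gaussian tail bound and a union bound, with the stated probability
$$
\|D^\top\xi\|_\infty\le\lambda/8,\qquad\|E^\top\xi\|_\infty\le\varepsilon\lambda/8. \tag{7}
$$
Let $S\supseteq\operatorname{supp}a$ have size $k$, and let $z$ solve the Lasso restricted to $S$. Its optimality condition gives $\|G(a-z)_S\|_\infty\le9\lambda/8$, so $\|a-z\|_\infty\le21\lambda/16$. For $j\notin S$,
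$$|\langle d_j,r\rangle|\le\lambda/8+21\kappa\lambda/16\le5\lambda/16.$$
Thus $z$ is the unique unrestricted minimizer, and the first two claims follow.

Since $r=\xi+D(a-z)$,
$$\|E^\top r\|_\infty\le\varepsilon\lambda/8+\sqrt{8/7}\,(21/16)\,\Delta\lambda\le2\Delta\lambda.$$
Also $\|Ez\|\le\Delta\|z\|\le2\Delta$. Substituting $\|Dh\|\le\|u\|+\varepsilon\|h\|_1$ in (6) and rearranging gives $\|h\|_1\le2\sqrt k\|u\|+2t$. Lemma 2 with $M=\lambda/2$ yields
$$
\|u\|^2+\tfrac12\lambda t\le2\Delta\lambda(2\sqrt k\|u\|+2t)+2\Delta\|u\|\le4\Delta\|u\|+\tfrac14\lambda t .
$$
Hence $\|u\|\le4\Delta$ and $t\le16\Delta^2/\lambda$. By (4),
$$
\|h\|\le\|u\|+(\varepsilon+\sqrt\nu)\|h\|_1\le4\Delta+8(\Delta+\sqrt\kappa)\Delta+32(\varepsilon+\sqrt\nu)\Delta^2/\lambda .
$$
The claim follows because $8(\Delta+\sqrt\kappa)\le4$. ∎

## C Appendix: Proof of Optimality

We prove Theorem 4. Put
$$
s_0=1-(k-1)\nu,\qquad p=\sqrt{s_0/k},\qquad\theta=\nu k/s_0,\qquad q=\theta p,\qquad\eta_0=2(1-\theta)\lambda .
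$$
Then $s_0\in(1/2,1]$ and $1-\theta=\gamma/s_0$. Consequently $pq=\nu$, $q^2\le\nu$ and $2\gamma\lambda\le\eta_0\le4\gamma\lambda\le1/25$.

*The dictionary.* Let $d_1,\dots,d_k$ be unit vectors with pairwise inner products $-\nu$. Their mean is $pf$ for a unit vector $f$, and $\langle d_j,f\rangle=p$. Let $e$ be a unit vector orthogonal to them. In the remaining dimensions, take the unit vertices $v_1,\dots,v_K$ of a centered regular simplex. The other atoms of $D$ are
$$
g_i=qf+\eta e+\sqrt{1-q^2-\eta^2}\;v_i\qquad(i=1,\dots,K).
$$
We have $\langle g_i,d_j\rangle=\nu$. With $b=q^2+\eta^2$, distinct atoms $g_i$ have inner product $(Kb-1)/(K-1)$. Choose $K$ and $\eta$ as follows.

- If $\eta_0^2\le\nu$, take $\eta=\eta_0$ and $K=\lceil(1+\nu)/(b+\nu)\rceil$. Then $b+\nu\le3\nu$ and $K\ge4$. Moreover $0\le Kb-1+\nu(K-1)\le3\nu$, so the inner product lies in $[-\nu,0]$.
- If $\eta_0^2>\nu$, take $K=\lfloor1/(q^2+\eta_0^2)\rfloor\ge2$ and $\eta^2=1/K-q^2$. The inner product is zero, and $0\le\eta^2-\eta_0^2\le(q^2+\eta_0^2)/K\le\eta_0^2$.

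In both cases $D$ is $\mu$-incoherent, $\eta_0\le\eta\le\sqrt2\eta_0$, and $K\le2/\max\{\nu,\eta_0^2\}$. The construction uses $k+K\le3/\nu\le d$ dimensions.

Define $\tilde D$ by replacing $\eta$ with $\tilde\eta=\eta+\varepsilon/2$. Since $\varepsilon\le\gamma\lambda$, we have $\tilde\eta\le7\gamma\lambda$. On this range $\|\partial g_i/\partial\eta\|\le2$, so $\|D-\tilde D\|_{1,2}\le\varepsilon$. Both dictionaries have linearly independent columns, and hence unique codes.

*The codes.* Let $x=f/2+\omega e$, where $\omega=(\eta_0/2-M)/\eta$. Since $M\le\eta_0/48$, we have $\omega\in[1/3,1/2]$.

For $D$, put the positive coefficient $(1/2-\lambda/p)/(kp)$ on each $d_j$. The residual is $(\lambda/p)f+\omega e$. Its correlation is $\lambda$ with each $d_j$, and $\theta\lambda+\eta\omega=\lambda-M$ with each $g_i$. This is therefore the code, and its margin is $M$.

For $\tilde D$, set
$$
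\tau=\frac{\omega\tilde\eta-\eta_0/2}{\tilde\eta^2}=\frac{\omega\varepsilon/2-M}{\tilde\eta^2}\in\Big[\frac{\varepsilon}{8\tilde\eta^2},\ \frac{\varepsilon}{4\eta_0^2}\Big].
$$
Put $\tau/K$ on each perturbed $g_i$, and $(1/2-\lambda/p-q\tau)/(kp)$ on each $d_j$. The latter is positive because $q\tau\le L\varepsilon/16\le1/16$. The residual is $(\lambda/p)f+\eta_0e/(2\tilde\eta)$, which has correlation $\lambda$ with every atom. This is therefore the perturbed code, and
$$
\|\varphi_D(x)-\varphi_{\tilde D}(x)\|\ge\frac\tau{\sqrt K}\ge\frac{\varepsilon\max\{\sqrt\nu,\,2\gamma\lambda\}}{392\sqrt2\,(\gamma\lambda)^2}\ge cL\varepsilon.\qquad∎
$$

## D Appendix: Proof of Collapse

Write $D=D^*$, $a=a^\circ$ and $S=\{1,\dots,k\}$. We construct columns $b_j$ and then normalize them. Normalization at most doubles their distance from the unit vectors $d_j$. The first lemma supplies the linear term.

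**Lemma 3.** *Let $k\ge2$, $\kappa\le1/7$, $\lambda\sqrt k\le1/60$ and $\varepsilon\sqrt k\le1/16$. Then $\|\varphi_D(x^\circ)\|\in[1/2,1]$, and some dictionary with $\|\tilde D-D\|_{1,2}\le\varepsilon$ satisfies*
$$\|\varphi_D(x^\circ)\|-\|\varphi_{\tilde D}(x^\circ)\|\ge\varepsilon\sqrt k/32.$$

*Proof.* Identify vectors supported on $S$ with vectors in $\mathbb R^k$. Put $\delta=\varepsilon\sqrt k/4$. For $j\in S$, let $b_j=d_j+\delta x^\circ/\sqrt k$, and leave the other atoms unchanged. After normalization, $\|\tilde D-D\|_{1,2}\le\varepsilon$. We have
$$1\le\|b_j\|^2\le1+(1+\kappa)(2\delta+\delta^2)/k,$$
so $1\le\|b_j\|\le1+0.6\delta$. Define
$$
Q=\operatorname{diag}(\|b_j\|)\Big(I-\frac\delta{1+\delta}aa^\top\Big).
$$
Then $\tilde D_SQ=D_S$, so $\tilde G=\tilde D_S^\top\tilde D_S$ has inverse $QG^{-1}Q^\top$. Both $Q-I$ and its transpose have $\infty\to\infty$ norm at most $2\delta$. Hence $\|\tilde G^{-1}-G^{-1}\|_{\infty\to\infty}\le5\delta$.

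Consider
$$z=a-\lambda G^{-1}\mathbf 1,\qquad\tilde z=Qa-\lambda\tilde G^{-1}\mathbf 1.$$
The entries of $G^{-1}\mathbf 1$ lie in $[5/6,7/6]$, and those of $\sqrt k\,Qa$ lie in $[1-\delta,1-\delta/3]$. Thus both vectors are positive, and $1/2\le\sqrt k\,z_j\le1$.

The residuals are $\lambda D_SG^{-1}\mathbf 1$ and $\lambda D_SG^{-1}Q^\top\mathbf 1$. In the respective dictionaries, they have correlation $\lambda$ on $S$ and absolute correlation at most $2\kappa\lambda<\lambda$ elsewhere. So $z$ and $\tilde z$ are the unique codes. Finally,
$$
0<\tilde z_j\le z_j-\frac\delta{3\sqrt k}+5\lambda\delta\le z_j-\frac\delta{4\sqrt k}\le(1-\delta/4)z_j .
$$
The norms therefore differ by at least $\delta/8$. ∎

The next lemma carries out the example of Section 2.2 for a general dictionary. The vector $v$ is a part of the input that the original atoms cannot represent cheaply. It is caused by dictionary error when $\iota=1$, and by noise when $\iota=0$.

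**Lemma 4.** *Let Assumption 2 hold, and let $\iota\in\{0,1\}$. Suppose that $\|D^\top v\|_\infty\le\lambda$. Put $\delta=\|v\|$ and $T=\delta^2/(1000\lambda)$, and assume*
$$T\ge100\sqrt k,\qquad100\delta\le\rho\le0.6.$$
*Let $x=x^\circ+(1-\iota)v$. There is a dictionary with $\|\tilde D-D\|_{1,2}\le4\max\{\rho/T,\ \iota\delta/\sqrt k\}$ such that every code $\tilde z=\varphi_{\tilde D}(x)$ satisfies, for some $s\in[0.9,1.1]$,*
$$
\|\tilde z_S-(1-s\rho)a_S\|\le2\delta,\qquad\|\tilde z_{S^c}\|\le\delta+4\sqrt\nu\,T .
$$

*Proof.* Let $J=S^c$ and $K=|J|\ge\lambda^{-2}$. With independent random signs, $\mathbb E\|\sum_{j\in J}\pm d_j\|^2=K$. Changing the sign of an atom only changes the sign of its coefficient. We may therefore assume that $\bar d=K^{-1}\sum_{j\in J}d_j$ satisfies $\|\bar d\|\le K^{-1/2}\le\lambda\le\delta/T$.

Put $\bar x=x-v=x^\circ-\iota v$, so that $\|\bar x\|\le1.1$. Define $B=[b_1,\dots,b_m]$ by
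$$
b_j=d_j-\frac{\iota v}{\sqrt k}\quad(j\in S),\qquad b_j=d_j-\bar d+\frac{\rho\bar x+v}T\quad(j\in J).
$$
The displacement is $\iota\delta/\sqrt k$ on $S$ and at most $1.12\rho/T$ on $J$. Both are below $0.01$. The normalized matrix $\tilde D$ thus satisfies the distance bound.

Set $y_j=\tilde z_j/\|b_j\|$. Then $y$ minimizes $\frac12\|x-By\|^2+\lambda\sum_j\|b_j\||y_j|$. Since $Ba=\bar x$, the competitor $(1-\rho)a+(T/K)\mathbf 1_J$ represents $x$ exactly. Its objective value is at most $1.01\lambda(\sqrt k+T)\le1.03\lambda T$. With $r=x-By$, it follows that
$$
\|y\|_1\le1.05T,\qquad\|r\|\le\delta/20 .
$$

Define
$$
s=\frac1T\sum_{j\in J}y_j,\qquad h=y-(1-s\rho)a-\frac{sT}K\mathbf 1_J .
$$
Then $|s|\le1.05$ and $\|h\|_1\le3T$. Using $Da=\bar x+\iota v$ and $\langle a,y\rangle=1-s\rho+\langle a,h\rangle$, we compute
$$
By=Dy-\iota\langle a,y\rangle v-sT\bar d+s(\rho\bar x+v)=Dh+\bar x+(s-\iota\langle a,h\rangle)v .
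$$
Consequently
$$
Dh=\zeta v-r,\qquad\text{where }\zeta=1-s+\iota\langle a,h\rangle .
$$
Take the inner product with $v$. Since $|\langle Dh,v\rangle|\le3\lambda T=0.003\delta^2$, we obtain $|\zeta|\le0.053$, and hence $\|Dh\|\le0.103\delta$. By (5) and $\nu\sqrt k\le\lambda$,
$$
\|h_S\|\le0.112\delta+\tfrac76\cdot3\lambda T\le\delta/4 .
$$
In particular, $|1-s|\le0.053+\delta/4\le0.1$.

On $S$, normalization changes each coefficient by a factor in $[1-\delta,1+\delta]$. This proves the first estimate. On $J$, (4) gives
$$
\|\tilde z_J\|\le1.01\big(0.103\delta+3\sqrt\nu\,T+1.05\,T/\sqrt K\big)\le\delta+4\sqrt\nu\,T,
$$
where we used $T/\sqrt K\le\lambda T=\delta^2/1000$. ∎

**Proof of Theorem 6.** The hypotheses of Lemma 3 hold, and we may assume $\varepsilon>0$. Put
$$
\delta=\frac{\varepsilon\sqrt k}4,\qquad T=\frac{\delta^2}{1000\lambda},\qquad\rho=\frac{\delta T}{\sqrt k}=\frac{k\varepsilon^3}{64000\lambda}\le0.512 .
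$$
If $\rho<100\delta$, then $k\varepsilon^3/\lambda\le C\varepsilon\sqrt k$, and Lemma 3 proves the claim.

Suppose that $\rho\ge100\delta$, which is equivalent to $T\ge100\sqrt k$. A uniformly random $e\in\{\pm d^{-1/2}\}^d$ violates $\|D^\top e\|_\infty\le\lambda$ with probability at most $2m\exp(-d\lambda^2/2)<1$. Fix an $e$ that satisfies it, and apply Lemma 4 with $v=\delta e$ and $\iota=1$. The resulting dictionary $\widehat D$ is within $\varepsilon$ of $D$.

By (2), $\nu T^2\le\lambda T^2/\sqrt k=\delta\rho/1000$. Therefore
$$
\|\varphi_{\widehat D}(x^\circ)-(1-s\rho)a\|\le3\delta+4\sqrt\nu\,T\le\tfrac12\sqrt{\delta\rho}\le\rho/20. \tag{8}
$$
Also $\lambda\sqrt k\le\lambda T/100\le\delta^2$, so Theorem 5 gives $\|\varphi_D(x^\circ)-a\|\le2\delta^2\le\rho/100$. The norms differ by at least $0.8\rho\ge c(\varepsilon\sqrt k+k\varepsilon^3/\lambda)$.

At $\varepsilon=32(\lambda/k)^{1/3}$, we have $\rho=0.512$ and $\delta\le8c_0^{1/3}\le\rho/100$. The second case applies, and $0.8\rho>1/3$. ∎

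**Proof of Theorem 7.** As in Section 2.3, the event (7) with $E=0$ has probability at least $1-(mn)^{-2}$. On this event, apply Lemma 4 with $v=\xi$, $\delta=\sigma$, $\iota=0$ and $\rho=1/2$. The distance is at most $2/T=2000\lambda/\sigma^2$. By Lemma 4 and the proof of Theorem 5, the two codes differ on $S$ by at least $0.45-2\sigma-2\lambda\sqrt k\ge1/3$. ∎

**Proof of Remark 1.** Keep the notation of the proof of Theorem 6. The hypothesis gives $\rho\ge C_1R^2\delta$, where $C_1$ is as large a constant as we wish, so the second case applies. Let $\beta=c_1/R$ for a small constant $c_1$. Take $x=x^\circ$ or $x=\beta x^\circ$ with equal probability, and let $y=\langle a,\varphi_D(x)\rangle$. With the absolute loss, the baseline risk is zero.

The code of $\beta x^\circ$ is $\beta$ times the code of $x^\circ$ with penalty $\lambda/\beta$. For $C_1\ge1/c_1$, we have $\lambda\sqrt k/\beta\le\delta^2/\beta\le\delta$. Theorem 5 with this penalty shows that both codes of $\beta x^\circ$ are within $C\beta(\delta+\beta\rho)$ of $\beta a$.

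Let $\|w\|\le R$ and $W=\langle w,a\rangle$. By this estimate and (8), the losses at the two inputs are at least
$$
\beta\big(|W-1|-CR(\delta+\beta\rho)\big)\qquad\text{and}\qquad|(1-s\rho)W-1|-CR\sqrt{\delta\rho}.
$$
Choose $c_1$ small and then $C_1$ large, so that $CR(\delta+\beta\rho)$ and $CR\sqrt{\delta\rho}$ are both at most $0.2\rho$. Since
$$s\rho=\big(1-(1-s\rho)W\big)+(1-s\rho)(W-1),$$
one of the two absolute values is at least $0.45\rho$. The risk is therefore at least $\beta\rho/8\ge ck\varepsilon^3/(\lambda R)$. ∎
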